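# ON THE GAP BETWEEN THE FIXED SAMPLE SIZE AND SEQUENTIAL BAYES ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliland and Karunamuni (1988, *Ann. Inst. Statist. Math.*, **40**, 187–193) observed that empirical Bayes rules with floating sample size aim at an envelope $R_F$ lying above the sequential Bayes envelope $R$. We ask how far above it can lie. For testing two equally likely simple hypotheses with zero-one loss, the supremum of $R_F-R$ over all distributions, sampling costs and truncation points is $1/(2e)$. For two states and any bounded loss, the truncation bound on the risk added by fixing the sample size at $k$ can be divided by $(1+1/k)^k$, and by no more. As $R\to0$, the largest possible $R_F$ is asymptotic to $R\ln(1/R)$ with two states, but has order $\sqrt R$ with three.

*Key words and phrases:* Empirical Bayes, sequential component, envelope risk, sharp inequality.

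## 1. Introduction

We use the finite state component of Gilliland and Karunamuni (1988). The state $\theta\in\{0,\ldots,b\}$ has prior $G=(g_0,\ldots,g_b)$, the observations are i.i.d. $P_\theta$ and cost $c\ge0$ each, and the loss is scaled so that $0\le L(\theta,a)\le1$. A procedure $\boldsymbol d$ has a stopping time $N$ with $1\le N\le m$, Bayes terminal risk $r(G,\boldsymbol d)$, and overall risk $R(G,\boldsymbol d)=r(G,\boldsymbol d)+c\,EN$. Let $r_k(G)$ be the least terminal risk with $k$ observations, and put $R_k=r_k+ck$. The two envelopes and their gap are

$$R(G)=\inf_{\boldsymbol d}R(G,\boldsymbol d),\qquad R_F(G)=\min_{1\le k\le m}R_k(G),\qquad \Delta=R_F-R .$$

With two states we also write $\pi=g_1$ for $G$. Since $r_m(G)\le r(G,\boldsymbol d)$ and $N\geq 1$,

$$\Delta(G)\le c(m-1).\tag{1.1}$$

A floating sample size in the sense of Laippala (1979, 1985) is chosen from the data of earlier components alone, so the resulting risk is at least $R_F(G)$. Gilliland and Karunamuni show that each envelope is attained in the limit when $G$ can be estimated consistently. Thus $\Delta(G)$ is the part of the price of floating sample size that no amount of past data removes. They draw attention to the gap near $\pi=1/2$ in a normal testing problem with $m=2$, where it is about $.02$. Our question is how large it can be made by changing the component.

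*Example 1.1* (Erasures). Take two states, zero-one loss and $\pi=1/2$. An observation equals $\theta$ with probability $p$ and is otherwise blank, so $r_k=(1-p)^k/2$. Let $c=xp$, where $0<x\le1/2$, and let $p\to0$ and $mp\to\infty$. The procedure that waits for a nonblank observation has overall risk tending to $x$, whereas

$$R_F(1/2)\to\min_{t\ge0}\{e^{-t}/2+xt\}=x+x\ln\frac1{2x}.\tag{1.2}$$

The last term is largest at $x=1/(2e)$, where it equals $1/(2e)\approx.184$.

Theorem 3.1 shows that no pair of distributions gives a larger gap at $\pi=1/2$. Before that, Section 2 proves a sharp inequality for arbitrary two-state components. Section 4 shows what changes with more states.

Earlier comparisons of sequential and fixed sample size tests are asymptotic, as in Berk (1975), or concern a particular model, as in the Brownian motion bounds of Doerks, Ekström and Wang (2026). Li and Liu (2026) show that the two modes of sampling can rank experiments differently. Closest to our work are the lower bounds of Hoeffding (1960) for sequential procedures, some of which use the overlap $\int\min(dP_0,dP_1)$ of a single observation. Here we must use the overlap of many observations. The question has the form of a prophet inequality, and (1.2) resembles the martingale bound of Hill and Kertz (1983), which however compares stopping with foresight. We know of no earlier determination of the largest gap between $R_F$ and $R$.

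## 2. Two states

Let $b=1$, $\mu=(P_0+P_1)/2$, $f_\theta=dP_\theta/d\mu$ and $\mathbf 1=(1,1)$. Let $\mathscr U$ be the class of continuous, nonnegative, concave functions of $u=(u_0,u_1)\in[0,\infty)^2$ that are homogeneous of degree one. Define

$$TU(u)=\int U(u_0f_0,u_1f_1)\,d\mu,\qquad w(u)=\min(u_0,u_1),\qquad w_j=T^jw,\qquad\omega_j=w_j(\mathbf 1).$$

The operator $T$ is linear and order preserving, maps $\mathscr U$ into itself, and commutes with rescaling of the coordinates. Jensen's inequality gives $TU\le U$. Each $U\in\mathscr U$ is superadditive, hence nondecreasing in both coordinates, so

$$U\ge U(\mathbf 1)\,w.\tag{2.1}$$

Write $E_\mu$ for expectation when the observations are i.i.d. $\mu$, and let $Z_j^u$ have coordinates $u_\theta\prod_{i\le j}f_\theta(X_i)$. Then $E_\mu w(Z_N^u)$ is the least value of $u_0\alpha+u_1\beta$ among tests that stop at $N$, where $\alpha$ and $\beta$ are the error probabilities. In particular, $\omega_j=2r_j(1/2)$ under zero-one loss. Summing conditional increments gives, for $W\in\mathscr U$,

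$$W(u)=E_\mu W(Z_N^u)+\sum_{j\ge0}E_\mu[(W-TW)(Z_j^u);\,N>j].\tag{2.2}$$

This yields the standard lower bound of dynamic programming (cf. Arrow, Blackwell and Girshick (1949)).

LEMMA 2.1. *If $W\in\mathscr U$, $W\le w$ and $W-TW\le\gamma_0u_0+\gamma_1u_1$, then*

$$W(u)\le E_\mu w(Z_N^u)+\gamma_0u_0E_0N+\gamma_1u_1E_1N .$$

PROOF. Coordinate $\theta$ of $Z_j^u$ has integral $u_\theta P_\theta(N>j)$ over $[N>j]$. Apply (2.2). □

To treat a general loss, put $\ell_\theta=\inf_aL(\theta,a)$, $\ell=g_0\ell_0+g_1\ell_1$ and $\rho(u)=\inf_a\sum u_\theta\{L(\theta,a)-\ell_\theta\}$. Then $\rho\in\mathscr U$, $\rho\le w$, and

$$r_k(G)=\ell+T^k\rho(G),\qquad r(G,\boldsymbol d)\ge\ell+E_\mu\rho(Z_N^G).\tag{2.3}$$

The obvious way to turn $\boldsymbol d$ into a procedure of size $k$ is to truncate it and, if it has not stopped, take an action nearly best for state $1-\theta$. For either $\theta$ this gives

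$$r_k(G)-r(G,\boldsymbol d)\le g_\theta P_\theta(N>k)\le\frac{g_\theta E_\theta N}{k+1}.\tag{2.4}$$

With a suitable weighting of the two states, the coefficient $1/(k+1)$ can be replaced by

$$\kappa_k=\frac{k^k}{(k+1)^{k+1}}\sim\frac1{ek}.$$

Call the pair $(P_0,P_1)$ *symmetric* if $(f_0,f_1)$ and $(f_1,f_0)$ have the same law under $\mu$. The erasure pair is symmetric, as is the pair $N(-1,1)$, $N(1,1)$.

THEOREM 2.1. *For each pair $(P_0,P_1)$ and each $k\ge1$ there are $\gamma_0,\gamma_1\ge0$ with $\gamma_0+\gamma_1=\kappa_k$ such that, for every loss, prior, truncation point and procedure,*

$$r_k(G)\le r(G,\boldsymbol d)+\gamma_0g_0E_0N+\gamma_1g_1E_1N.\tag{2.5}$$

*For a symmetric pair one may take $\gamma_0=\gamma_1$. The constant $\kappa_k$ is best possible for every $k$.*

PROOF. We first construct $U\in\mathscr U$ with

$$w_k\le U\le w,\qquad U-TU\le\gamma_0u_0+\gamma_1u_1.\tag{2.6}$$

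If $\omega_1=0$, take $U=0$. Otherwise let $\mathscr K=\{U\in\mathscr U:U\le w,\ U(\mathbf 1)\ge\omega_1^k\}$. The functions $\pi\mapsto U(1-\pi,\pi)$, $U\in\mathscr K$, have slopes in $[-1,1]$. They form a nonempty compact convex set in the sup norm, on which $T$ is nonexpansive. Define

$$q(U)=\{TU(\mathbf 1)\}^{1/(k+1)},\qquad \Phi(U)=\min\{w,\ TU/q(U)\}.$$

By (2.1), $\omega_1\le q(U)\le1$. Also $\Phi(U)(\mathbf 1)=q(U)^k$. Thus $\Phi$ maps $\mathscr K$ continuously into itself, and Schauder's theorem supplies $U$ and $q$ with

$$U=\min(w,TU/q),\qquad U(\mathbf 1)=q^k .$$

We claim that $w_j\le q^{j-k}U$ for $0\le j\le k$. The case $j=0$ is (2.1). If the claim holds for some $j<k$, then, since $q^{j+1-k}\geq1$,

$$w_{j+1}\le\min(w,q^{j-k}TU)\le q^{j+1-k}\min(w,TU/q)=q^{j+1-k}U .$$

Hence $w_k\le U$.

A supporting plane at $\mathbf 1$ gives $U\le a_0u_0+a_1u_1$ with $a_\theta\ge0$ and $a_0+a_1=q^k$. Therefore

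$$U-TU\le(1-q)U\le(1-q)(a_0u_0+a_1u_1).$$

Since $(1-q)q^k\le\kappa_k$, (2.6) follows. For a symmetric pair, restrict $\mathscr K$ to symmetric functions and take $a_0=a_1$.

By (2.6) and Lemma 2.1,

$$w_k(u)\le E_\mu w(Z_N^u)+\gamma_0u_0E_0N+\gamma_1u_1E_1N.\tag{2.7}$$

We pass from tests to a general loss as in Blackwell (1953). If $\nu$ is minus the second derivative, as a measure, of $\pi\mapsto\rho(1-\pi,\pi)$, then

$$\rho(u)=\int_{(0,1)}w(su_0,(1-s)u_1)\,\nu(ds).$$

Since $\rho\le w$, letting $u_1$ or $u_0$ tend to infinity shows that $\int s\,d\nu\le1$ and $\int(1-s)\,d\nu\le1$. Apply (2.7) at $u=(sg_0,(1-s)g_1)$, integrate, and use (2.3). This proves (2.5).

Finally, take Example 1.1 with $p=1/(k+1)$ and let $m\to\infty$. Then (2.5) forces $\gamma_0+\gamma_1\ge p(1-p)^k=\kappa_k$. □

By the separating hyperplane theorem, (2.7) has a form that involves no prior. For every sequential test with error probabilities $\alpha$ and $\beta$, some randomized test based on $k$ observations has error probabilities at most $\alpha+\gamma_0E_0N$ and $\beta+\gamma_1E_1N$.

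COROLLARY 2.1. *With two states, any loss and any prior, $\Delta(G)\le1/(e+2)$. For symmetric pairs, $\Delta(G)\le1/(2e)$, and this constant is best possible.*

PROOF. By (1.1) we may assume $c>0$. Fix $\boldsymbol d$ and put $D=R_F(G)-R(G,\boldsymbol d)$. We first show that

$$r_k(G)\le r(G,\boldsymbol d)+\sigma\kappa_kEN\ \text{ for all }k\quad\text{implies}\quad D\le\sigma/e.\tag{2.8}$$

Let $x=\sigma/(ec)$. If $x\ge m$, use (1.1). If $x<1$, then $c>\sigma/4$, and $k=1$ gives $D\le c+(\sigma/4-c)EN\le\sigma/4$.

Otherwise let $k=\lfloor x\rfloor$, and let $K$ take the values $k$ and $k+1$ with mean $x$. The inequality $(1+1/j)^{j+1/2}\ge e$ gives $j\kappa_j\le e^{-1}\{j/(j+1)\}^{1/2}$. Also $EK\cdot E(1/K)\le1+1/\{4k(k+1)\}$. Hence

$$x\,E\kappa_K\le\frac1e\Big(\frac{k+1}{k+2}\Big)^{1/2}\Big(1+\frac1{4k(k+1)}\Big)\le\frac1e .$$

It follows that $R_F\le ER_K\le r(G,\boldsymbol d)+cEN+cx$, proving (2.8).

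For a symmetric pair, (2.8) applies with $\sigma=1/2$, and Example 1.1 gives sharpness.

In general it applies with $\sigma=\max_\theta g_\theta E_\theta N/EN$. Choose $\theta$ with $g_\theta E_\theta N=(1-\sigma)EN$. By (2.4),

$$R_F\le r(G,\boldsymbol d)+g_\theta P_\theta(N>k)+ck$$

for $1\le k\le m$, and hence for all $k\ge1$. Average this over $K=\max(1,\lfloor Y\rfloor)$, where $Y$ is independent of $N$ and uniform on $(0,2EN)$. Since $EN\ge1$, we have $EK\le EN$. Also $P_\theta(N>K)\le P_\theta(N>Y)\le E_\theta N/(2EN)$. Therefore

$$D\le\min\{\sigma/e,\ (1-\sigma)/2\}\le1/(e+2).\qquad\square$$

## 3. Testing simple hypotheses

In this section the loss is zero-one and the pair is arbitrary. Without symmetry the weights $\gamma_\theta$ may be unequal, although an observation costs the same in both states. The next lemma equalizes them at a controlled price. For $0<t\le1$ put

$$h(t)=\int_0^1\frac{t^2\,ds}{t+s(1-t)},\qquad\text{so that}\quad h(t)=\frac{t^2\ln(1/t)}{1-t}\ \text{ for }t<1 .$$

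The integral shows that $h$ is increasing and convex and that $h(t)\le t$. Moreover, $h'(1/2)=3\ln2-1>1$ and $h'(1)=3/2$.

LEMMA 3.1. *Suppose that $U\in\mathscr U$, $U\le w$, $U(\mathbf 1)=t>0$ and $TU\ge qU$. Then some $W\in\mathscr U$ satisfies*

$$TW\ge qW,\qquad W(\mathbf 1)=1,\qquad W\le(u_0+u_1)/2,\qquad W\le w/h(t).$$

PROOF. Call $V\in\mathscr U$ centered if $y\mapsto V(e^{-y},e^y)$ has nonnegative left derivative and nonpositive right derivative at $0$. In that case the concave function $V(1-\pi,\pi)$ is largest at $1/2$, so $V\le V(\mathbf 1)(u_0+u_1)/2$. If $U$ is centered, take $W=U/t$.

Otherwise, interchanging the states if necessary, $f(y)=U(e^{-y},e^y)$ has positive right derivative at $0$. Since $f(y)\le e^{-|y|}$, there is a first $Y>0$ with $f(Y)=t$, and $Y\le\ln(1/t)$. Set

$$V(u)=\int_0^YU(e^{-y}u_0,e^yu_1)\,dy .$$

Then $TV\ge qV$, because $T$ commutes with rescaling. Since $V(e^{-z},e^z)=\int_z^{z+Y}f$ has derivative zero at $z=0$, the function $V$ is centered. Finally, $V(\mathbf 1)\ge tY$ and $V\le(e^Y-1)w$. As $(e^Y-1)/Y$ increases in $Y$, we have $(e^Y-1)/(tY)\le1/h(t)$. Take $W=V/V(\mathbf 1)$. □

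THEOREM 3.1. *For every $P_0$, $P_1$, $c$ and $m$,*

$$R_F(1/2)-R(1/2)\le\frac1{2e},$$

*and the constant is best possible.*

PROOF. Sharpness is Example 1.1. Suppose that the inequality fails, and choose $x>2R(1/2)$ with $2R_F(1/2)\ge x+1/e$. By (1.1), $2c(m-1)>1/e$. We claim that

$$\omega_j\ge x+1/e-2cj,\qquad 0\le j\le m.\tag{3.1}$$

For $j\ge1$ this is the definition of $R_F$. If $2c\ge1-\omega_1$, then $w-Tw\le(1-\omega_1)w\le c(u_0+u_1)$. Using this in the terms $j\ge1$ of (2.2), with $W=w$, would give $R_1\le R$. Thus $\omega_0=1>\omega_1+2c\ge x+1/e$, which is the case $j=0$.

Put $p=2c/x$, $q=1-p$ and $Q=\min(e,1/x)$. Then $Q>1$, and $0<p<1$ because $R\ge c>0$. For $s\ge1$ let $J(s)=\lfloor\ln s/\ln(1/q)\rfloor$, so that $pJ(s)\le\ln s$. With $k=J(Q)$,

$$2ck\le x\ln Q\le\min(x,1/e).\tag{3.2}$$

In particular $k+1\le m$. Define

$$U=\frac1{Q-1}\int_1^Qw_{J(s)}\,ds\ \le\ w .$$

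Averaging iterates is a familiar way to pass from a power of an operator to the operator itself; compare the catalysts of Duan, Feng, Li and Ying (2005). We show that $TU\ge qU$ and that $h(U(\mathbf 1))\ge x$.

Since $J(s)+1=J(s/q)$ and $J=0$ on $[1,1/q)$,

$$(Q-1)(TU-qU)=q\int_Q^{Q/q}w_{J(s)}\,ds-pw\ \ge\ \Big(q\int_Q^{Q/q}\omega_{J(s)}\,ds-p\Big)w .$$

The interval of integration has length $Qp/q$. On it $J=k$, except on a part of length $(Q-q^{-k})/q$ where $J=k+1$. By (3.1) and the inequalities $q^{-k}\ge e^{pk}\ge Q(1+pk-\ln Q)$,

$$\frac qp\int_Q^{Q/q}\omega_{J(s)}\,ds\ \ge\ \frac Qe+x(q^{-k}-Qpk)\ \ge\ \frac Qe+xQ(1-\ln Q).$$

The right side is $1$ if $Q=e$, and is $1+Q/e-\ln Q\ge1$ if $Q=1/x$. Hence $TU\ge qU$.

Next, the average of $\ln s/\ln Q$ over $[1,Q]$ is the mean of the density proportional to $Q^y$ on $[0,1]$. This mean increases with $Q$ and equals $1/(e-1)$ at $Q=e$. By (3.1) and (3.2),

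$$U(\mathbf 1)\ge t(x):=x+\frac1e-\frac{\min(x,1/e)}{e-1}.$$

For $x<1/e$, the derivative of $h(t(x))-x$ is at most $\frac32\cdot\frac{e-2}{e-1}-1<0$. For $1/e<x<1-1/e$ it is positive, since $t(x)>1/2$ and $t'(x)=1$. The minimum is therefore at $x=1/e$, where

$$t(1/e)=\frac{2e-3}{e(e-1)}=.52166\ldots,\qquad h(t(1/e))=.3702\ldots>\frac1e=.3678\ldots .$$

Hence $h(U(\mathbf 1))\ge x$.

Now take $W$ from Lemma 3.1. Then $xW\le w$ and $xW-T(xW)\le pxW\le c(u_0+u_1)$. Lemma 2.1 at $u=(1/2,1/2)$ gives $x/2\le R(1/2)$, contrary to the choice of $x$. □

For the truncation point $m=2$ used by Gilliland and Karunamuni, the largest gap can be found over all priors. It is attained by an asymmetric pair.

THEOREM 3.2. *For $m=2$, the maximum of $\Delta(\pi)$ over $P_0$, $P_1$, $c$ and $\pi$ is $(5\sqrt5-11)/2\approx.090$.*

PROOF. Let $\Pi$ be the posterior vector after one observation, $D=w(\Pi)-w_1(\Pi)$ and $z=(1-\omega_1)/2$. Backward induction gives

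$$\Delta=\min\{E(D-c)^+,\ E(c-D)^+\},$$

and (2.1) gives $0\le D\le2z\,w(\Pi)\le z$. We may therefore assume $0<c<z$. With $t=ED/z$, convexity yields

$$\Delta\le\min\{t(z-c),\ (1-t)c\}\le t(1-t)z .$$

Now $Ew(\Pi)=r_1(\pi)$ is at most both $\min(\pi,1-\pi)$ and $\omega_1\max(\pi,1-\pi)$. Hence $t\le2\omega_1/(1+\omega_1)$, that is, $z\le(1-t)/(2-t)$. Thus $\Delta\le t(1-t)^2/(2-t)$. This is largest at $t=(3-\sqrt5)/2$, where it has the stated value.

For equality, let $X=0$ surely under $P_0$, and let $X=0$ with probability $q=\sqrt5-2$ under $P_1$. Take $\pi=1/(1+q)$ and $c=tz$. □

## 4. The number of states

Both the largest gap and the behavior at small risks change when more states are allowed.

THEOREM 4.1. *For fixed $m$, the supremum of $\Delta(G)$ over all finite state components is $(m-1)/(2m)$. Over tests of two finite composite hypotheses with zero-one loss, it is $(m-1)/(4m)$.*

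PROOF. Let $\lambda=1$ in the first case and $\lambda=1/2$ in the second. Truncation, with a fair guess in the second case, gives $r_k\le r(G,\boldsymbol d)+\lambda P(N>k)$. Average over an independent copy $K$ of $N$. Since $P(N=K)\ge1/m$,

$$R_F-R(G,\boldsymbol d)\le\lambda P(N>K)\le\lambda(m-1)/(2m).$$

For sharpness we use the secret sharing scheme of Shamir (1979). The state is $(S,f)$, where $S$ is uniform on $\{1,\ldots,m\}$ and $f$ is a uniformly chosen polynomial of degree less than $S$ over the field with $2^n$ elements. An observation is $(S,Y,f(Y))$, with $Y$ uniform on the nonzero elements. Under zero-one loss, the task is to name $f(0)$ or, in the second case, to say whether it lies in a given half of the field.

Fewer than $S$ observations leave $f(0)$ uniform, while $S$ distinct ones determine it. Take $c=\lambda/m$ and let $n\to\infty$. Every $R_k$ is at least $\lambda-o(1)$, whereas stopping at $N=S$ has overall risk $\lambda(m+1)/(2m)+o(1)$. □

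Let $\Psi_b(x)$ be the supremum of $R_F(G)$ over all components and priors with $b+1$ states and $R(G)<x$.

THEOREM 4.2. *As $x\to0$, $\Psi_1(x)\sim x\ln(1/x)$. For $b\ge2$ and $0<x\le1/(2e)$,*

$$\sqrt{2x/e}\le\Psi_b(x)\le\sqrt{2x}.$$

PROOF. The lower bound for $\Psi_1$ follows from (1.2). For the upper bound, fix $\varepsilon\in(0,1)$. We claim that there is $\eta\in(0,1)$, depending only on $\varepsilon$, such that if some test stopping at $N$ has $\alpha+\beta\le\eta$, then

$$\omega_k\le\exp\{-(1-\varepsilon)k/n\}\ \text{ for all }k,\qquad n=\min_\theta E_\theta N.\tag{4.1}$$

Say $n=E_0N$. Truncate the test at $M=\lfloor An\rfloor$, where $A>1$, and decide for state 1 if it has not stopped. Its error probabilities are then at most $\eta+1/A$ and $\eta$.

For $0<s<1$, the function $H(u)=u_0^{1-s}u_1^s$ satisfies $TH=qH$ for a constant $q\le1$, and $\omega_k\le q^k$ because $w\le H$ (Chernoff (1952)). Apply (2.2) to $H$ and the truncated test at $u=\mathbf 1$. Hölder's inequality gives

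$$1-(\eta+1/A)^{1-s}-\eta^s\le(1-q)\sum_{j<M}P_0(N>j)^{1-s}\le(1-q)A^sn .$$

Choosing first $A$ large, then $s$ small, and then $\eta$ small makes $(1-q)n\ge1-\varepsilon$. This proves (4.1).

Now let $R(G,\boldsymbol d)<x<1$, so that $c\le cn<x$. Suppose first that $E_\mu w(Z_N^{\mathbf 1})>\eta$. Since $\rho(Z_N^G)\ge\rho(G)\,w(Z_N^{\mathbf 1})$, (2.3) gives $r(G,\boldsymbol d)\ge\eta\,r_1(G)$, and so $R_F\le x/\eta+x$.

Otherwise (4.1) holds. For $k=\lceil n\ln(1/x)/(1-\varepsilon)\rceil$ we have $r_k\le\ell+\omega_k\le2x$. Also $r_m\le x$. The sample size $\min(k,m)$ therefore gives

$$R_F\le3x+x\ln(1/x)/(1-\varepsilon).$$

Letting $x\to0$ and then $\varepsilon\to0$ proves the first assertion.

For any $b$, let $R(G,\boldsymbol d)<x\le1/(2e)$, $r=r(G,\boldsymbol d)$ and $v=\min(R_F,1)$. We may assume $c>0$ and $v>r$. Truncation gives $P(N>k)\ge v-r-ck$ for all $k\ge0$, so $cEN\ge(v-r)^2/2$. Hence $x>r+(v-r)^2/2\ge v^2/2$, which gives $R_F\le\sqrt{2x}$.

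For the lower bound, adjoin to Example 1.1 a third state, of prior mass $1-\xi$, that is recognized from one observation. Give any further states mass zero, and take $c=\xi p/(2e)$. In the limit of that example, $R\le\xi^2/(2e)+o(1)$ and $R_F\to\xi/e$. Let $\xi\uparrow\sqrt{2ex}$. □

One constant remains undetermined. For two states with the pair, the prior and $m$ all unrestricted, our results place the supremum of $\Delta$ between $1/(2e)\approx.184$ and $1/(e+2)\approx.212$. We expect the smaller value to be correct, but have not proved it.
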